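# A Short Proof that the Best Cell Is a Maximum-Effect Subgroup

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2025) proved that, in a partition-based structural causal model, no subgroup has a larger average treatment effect than the best cell of the partition. Their proof cuts the subgroup along the cells, reweights the pieces in each treatment arm, and matches the weights by do-calculus. A second derivation handles hidden confounders.

We show that the subgroup need not be cut. Averaging out the outcome noise leaves a step function whose highest value is the effect of the best cell, and the theorem follows at once. One two-step identity covers discrete and continuous features, binary and numeric targets, and the model with a hidden confounder. It also determines all maximizers.

## Introduction

Causal subgroup discovery looks for a region of the feature space in which a treatment works especially well. When the goal is the largest average effect, every region is a candidate. The main theorem of Yang et al. (2025, Theorem 2) reduces this search to finitely many candidates: if the outcome equation involves the features only through the cell of a partition that contains them, then some cell is optimal. This is their basis for replacing causal splitting criteria with ordinary classification or regression.

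In this paper we give a simpler proof of that theorem. The existing proof first splits a subgroup into its intersections with the cells, and then replaces the effect of each piece by the effect of its cell. The splitting takes up most of the calculation, while the replacement rests on the independence of the features and the outcome noise. Our observation is that this independence can be applied to the whole subgroup directly, which makes the splitting redundant. The resulting argument never looks at how treatment is assigned, so it also proves their hidden-confounder extension (Theorem 3 of their supplement).

The contribution is the shorter route. The theorem is due to Yang et al., and the one tool we use, iterated integration for independent variables, is textbook probability.

## Related Work

Three lines of work bear on the theorem.

The first concerns partition-based models. The proof of Yang et al. (2025) is the closest work and the only proof of this theorem that we know of. Yang et al. (2026, Theorem 3.3) give a non-causal analogue for Kullback–Leibler divergence, including a description of the maximizers when the best cell is unique. Our comment on equality is the counterpart of that description. Xu and Vreeken (2026) show that interventional distributions are identified in subgroups within which the features carry no further information about the target, which is close to Proposition 1 below.

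The second relates a population to its strata. The causal sure-thing principle (Pearl 2009, Theorem 6.1.1) and the collapsibility of the risk difference (Greenland, Robins, and Pearl 1999; Huitfeldt, Stensrud, and Suzuki 2019) both rest on writing an overall effect as a weighted average of stratum effects. Collapsibility, applied inside a subgroup, abbreviates the splitting stage of the existing proof. One must then still show that each piece has the effect of its cell. Our proof has no splitting stage.

The third selects subgroups by thresholding the pointwise conditional effect (VanderWeele et al. 2019; Cai et al. 2022). We borrow its view of a subgroup effect as the mean of one fixed function over the subgroup. That view also appears in Proposition 1 of Yang et al. (2025), though not in the proof of their main theorem. None of these results is assumed below.

## Theory

We begin with the meaning of an intervention and one fact about independence. We then define the subgroup effect and the model, and prove the theorem.

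### Preliminaries

**Interventions.** In a structural causal model, $do(T:=t)$ replaces the equation for $T$ by the constant $t$. The other equations and the exogenous noises stay as they are (Pearl 2009, Chapter 7). All sets and functions below are measurable.

**Averaging out independent noise.** Let $V$ and $N$ be independent, let $h(V,N)$ be integrable, and put $\bar h(v)=E[h(v,N)]$. If $P(V\in B)>0$, then

$$
E[h(V,N)\mid V\in B]=E[\bar h(V)\mid V\in B]. \tag{1}
$$

Indeed, the joint law is the product $P_V\otimes P_N$, so by Fubini's theorem both sides equal $\int_B\int h(v,n)\,dP_N(n)\,dP_V(v)$ divided by $P(V\in B)$ (see Durrett 2019, Section 2.1). For discrete variables this uses only $P(v,n)=P(v)P(n)$.

### Causal subgroup discovery

Let $X$ be the features, with values in an arbitrary space $\mathcal X$. Let $T\in\{0,1\}$ be the treatment and $Y$ a real-valued target.

**Definition 1 (Subgroup treatment effect).** A subgroup is a set $Q\subseteq\mathcal X$ with $P(X\in Q)>0$. Its effect is

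$$
A(Q)=E[Y\mid do(T:=1),X\in Q]-E[Y\mid do(T:=0),X\in Q].
$$

For binary $Y$, each expectation is the probability of $Y=1$, which gives the definition of Yang et al. (2025).

### The partition-based model

**Definition 2.** Let the subgroups $K_1,\dots,K_m$, called cells, partition $\mathcal X$, and let $S$ be the index of the cell containing $X$. The model is

$$
X=N_X,\qquad T=f_T(X,N,N_T),\qquad Y=f_Y(T,S,N),
$$

where $N_X,N_T,N$ are exogenous and $N$ is independent of $N_X$. Each $f_Y(t,i,N)$ has a finite mean, which is automatic for binary $Y$.

This contains both models of Yang et al. (2025). For their main model, take $N=N_Y$ and let $f_T$ ignore $N$. For their model with an exogenous hidden confounder $U$ of $T$ and $Y$, take $N=(U,N_Y)$. As in their paper, any part of $\mathcal X$ left uncovered counts as one more cell. Cells of probability zero have no defined effect and can be deleted from $\mathcal X$ without changing any $A(Q)$.

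**Theorem 1 (Yang et al. 2025, Theorems 2 and 3).** *In the model of Definition 2, number the cells so that $A(K_1)\ge A(K_i)$ for all $i$. Then $A(K_1)\ge A(Q)$ for every subgroup $Q$.*

*Proof.* Put $a(i)=E[f_Y(1,i,N)-f_Y(0,i,N)]$. For every subgroup $Q$,

$$
A(Q)\overset{\text{(a)}}{=}E[f_Y(1,S,N)-f_Y(0,S,N)\mid X\in Q]\overset{\text{(b)}}{=}E[a(S)\mid X\in Q], \tag{2}
$$

where

(a) is the definition of $do(T:=t)$, which leaves $X,S,N$ unchanged and makes $Y=f_Y(t,S,N)$;

(b) is Eq. 1 with $V=X$, since $S$ is a function of $X$.

Taking $Q=K_i$ gives $a(i)=A(K_i)$. Hence $a(S)\le A(K_1)$ everywhere, and Eq. 2 gives $A(Q)\le A(K_1)$. ∎

**Comments.** Equality can be read off from Eq. 2. The gap $A(K_1)-A(Q)$ is the mean over $Q$ of the nonnegative variable $a(1)-a(S)$. So $Q$ is a maximizer exactly when it lies, up to a null set, in the union of the best cells. A maximizer can therefore always be chosen to be a cell, although it need not be one.

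The independence assumption cannot be dropped. Let $X$ be a fair bit, use the single cell $K_1=\{0,1\}$, and set $N=X$ and $Y=TN$. Then $A(K_1)=1/2$ but $A(\{1\})=1$. In particular, the noise of $U$ must be counted among the independent noises in Theorem 3 of Yang et al. (2025). Their graph and their definition of a structural causal model imply this, although the list displayed in that theorem omits it.

### The advantage over splitting the subgroup

Expanding the right side of Eq. 2 gives the weighted average that Yang et al. (2025) reach at their step (d). The two proofs thus end in the same way, and the saving lies in how they get there.

| Ingredient of the earlier proof | In the proof above |
|---|---|
| Bayes' rule, splitting into the pieces $Q\cap K_i$, and reconditioning, in each arm | Absent, since $Q$ is kept whole |
| A rule of do-calculus to match the weights of the two arms | Absent, since there are no weights to match |
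| Equality of the interventional laws on $Q\cap K_i$ and $K_i$, quoted as a property of the model | Replaced by one use of Eq. 1 on $Q$ |
| Conditioning on pieces that may have probability zero | Does not arise |
| A second derivation for hidden confounders, with sums over $U$ and a path-blocking argument | Absent, since $U$ is part of $N$ |

Eq. 1 is not an added cost. The property in the third row fails in the example above, so a full justification of it needs the same independence argument. Our proof keeps that argument and the final bound, and removes the rest.

## Learning the Subgroup from Data

Theorem 1 is a statement about interventions. To use it with supervised learning, one also needs the cell effects to be visible in observational data. For completeness we note that Eq. 1 gives this too. Only here is confounding excluded.

**Proposition 1.** *Suppose that $N$ is independent of $(X,T)$, as in the main model of Yang et al. (2025), and that both treatments have positive probability in $K_i$. Then*

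$$
A(K_i)=E[Y\mid T=1,X\in K_i]-E[Y\mid T=0,X\in K_i].
$$

*Proof.* Eq. 1 with $V=(X,T)$ and $B=K_i\times\{t\}$ gives $E[Y\mid T=t,X\in K_i]=E[f_Y(t,i,N)]$. The difference between $t=1$ and $t=0$ is $a(i)=A(K_i)$. ∎

When these conditions hold for every cell, it suffices to recover the partition and choose the cell with the largest difference of treated and control means. This is the reduction proposed by Yang et al. (2025).

## Conclusion and Discussion

We proved that the best cell is a maximum-effect subgroup by averaging out the outcome noise and bounding the resulting step function. The proof uses one independence assumption and places no condition on treatment assignment, so the confounded and unconfounded theorems become a single statement.

Like the original theorem, the result concerns population quantities under an exact partition. It does not say whether a particular learner, such as CART, recovers that partition from a finite sample.
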